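# When Is Range Search with Bregman Ball Trees Efficient?

Claude

*Autonomous unpublished manuscript*

## Abstract

Cayton's range search algorithm for Bregman ball trees is correct without the triangle inequality. We ask whether it can be fast without it. We fix the dimension $D\ge2$, allow a constant multiplicative slack in the query radius, and count the nodes that the best tree on $n$ points visits in the worst case. For Bregman divergences defined on all of $\mathbb R^D$ there is a gap. The cost is polylogarithmic if the triangle inequality holds up to a constant factor, and it is $\Omega(\sqrt n)$ otherwise, however large the slack. The exponent $1/2$ is optimal. We also determine the cost for the standard non-metric examples on the positive orthant. It is $\Theta(n^{1-1/D})$ for the KL-divergence. For the Itakura-Saito divergence, and for the KL-divergence with its arguments reversed, a single query with an empty answer can force the search to visit every node of every tree.

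## 1 Introduction

A ball tree answers a range query by accepting or discarding whole groups of database points. In a metric space, the triangle inequality justifies these decisions. Cayton [9] showed how to make them for Bregman divergences, where that inequality is unavailable. He reduced the containment and intersection of Bregman balls to line searches, and reported large speedups for the KL-divergence.

Those tests recognize when a node can be pruned. They do not ensure that any arrangement of the data into balls offers enough nodes to prune. The present work asks which divergences admit such an arrangement. We keep the search of [9], add a fixed slack to the radius, and allow the tree and its balls to be chosen in the best possible way.

For divergences defined on all of $\mathbb R^D$, with $D\ge2$ fixed, the answer is determined by the *relaxed triangle inequality*: there is a constant $K\ge1$ such that

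$$d_f(x,z)\le K\big(d_f(x,y)+d_f(y,z)\big)\qquad\text{for all }x,y,z.\tag{T}$$

If (T) holds, every database has a tree on which each query visits polylogarithmically many nodes. If (T) fails, some databases require $\Omega(\sqrt n)$ visits. No such divergence has a cost in between, and the amount of slack does not affect which case occurs.

Divergences that violate (T) can still differ greatly. We give matching bounds for the KL-divergence in both argument orders and for the Itakura-Saito divergence. The KL upper bound uses a geometric fact that may be useful elsewhere. When the gradient of the generator is onto, a bounded number of enclosing balls prunes a finite set almost as well as its convex hull does, and the number does not depend on the divergence.

## 2 Background

**Definition 1.** *Let $\Omega\subset\mathbb R^D$ be open and convex, and let $f:\Omega\to\mathbb R$ be strictly convex and differentiable. Its divergence and balls are*

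$$d(x,y)=d_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle,\qquad B(\mu,R)=\{x\in\Omega\mid d(x,\mu)\le R\}.$$

The function $d(\cdot,y)$ is strictly convex, and $d(\cdot,z)-d(\cdot,y)$ is affine. When $\Omega=\mathbb R^D$, all balls are compact. We say that $\nabla f$ is *onto* if $\nabla f(\Omega)=\mathbb R^D$. In that case every nonempty set $\{f\le\ell\}$ with $\ell$ affine is a ball, centered where $\nabla f=\nabla\ell$ (compare the lifting in [16]).

We call $f$ *decomposable* if $f(x)=\sum_if_i(x_i)$ on a product of intervals, and then write $d=\sum_id_i$. On the positive orthant, $\sum x_i\log x_i$ gives the KL-divergence $\mathrm{KL}(x,y)=\sum\big(x_i\log(x_i/y_i)-x_i+y_i\big)$, and $-\sum\log x_i$ gives the Itakura-Saito divergence. On $\mathbb R^D$, the generator $\sum e^{x_i}$ satisfies $d(\log x,\log q)=\mathrm{KL}(q,x)$, so it describes KL search with the arguments reversed. Of these three gradients, only the first is onto.

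The Bregman ball tree (BB-tree) was introduced in [8] and applied to range search in [9]. We know of no earlier worst-case analysis of it. Guarantees for other Bregman data structures mainly concern approximate nearest neighbors. Abdullah *et al.* [2] obtain polylogarithmic query time for decomposable divergences on restricted domains. Abdelkader *et al.* [1] obtain logarithmic time under bounds on gradients and Hessians. Both conditions are sufficient ones. Pham and Wagner [18] prove that KD-tree pruning is correct for Bregman divergences and leave its expected cost open. The lower bounds of [3] for Bregman search, and of [6, 17] for metric search trees, concern high dimension; ours already hold in the plane.

Our use of slack and of node counts follows the Euclidean work of Arya and Mount [5]. The averaging step in our lower bounds is familiar from partition trees and box-trees [4, 11].

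Condition (T) is known in analysis. On $\mathbb R^D$ it is equivalent to bounded asymmetry, $d(y,x)\le A\,d(x,y)$. That in turn is equivalent to the engulfing property of sections, and to a doubling condition on the Monge-Ampère measure of $f$ [7, 12, 13]. It holds for every strictly convex polynomial [12]. The elementary consequences of (T) in Claims 3 and 4 belong to this theory, and we prove them for completeness.

## 3 The cost of range search with BB-trees

In this section we define the cost, state the results, and describe a convenient way to specify trees.

### 3.1 Search algorithm

A BB-tree on a set $X\subset\Omega$ of $n\ge2$ points is a binary tree whose root owns $X$ and whose leaves own single points. The two children of a node partition its points. Each node stores a ball containing its points. As in [9], the balls need not be nested.

Fix a *slack* $\lambda\ge1$. Given a query $(q,\gamma)$ with $\gamma>0$, the search starts at the root. It discards a node whose ball misses $B(q,\gamma)$ and accepts a node whose ball lies in $B(q,\lambda\gamma)$. Otherwise it visits both children, or evaluates the divergence if the node is a leaf. The answer contains $X\cap B(q,\gamma)$ and is contained in $B(q,\lambda\gamma)$. For $\lambda=1$ this is the algorithm of [9].

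We treat both tests as exact primitives and return accepted nodes whole, as one does when counting or summing. Define

$$Q_f(n,\lambda)=\max_{|X|=n}\ \min_{\text{BB-trees on }X}\ \max_{q,\gamma}\ (\text{number of nodes visited}).$$

Some slack is necessary, because $Q_f(n,1)=2n-1$ for every $f$ when $D\ge2$. To see this, put $n$ points on the boundary of a small ball $B(q,R)$. Their pairwise midpoints lie in $B(q,\gamma)$ for some $\gamma<R$. A ball containing two of the points then meets $B(q,\gamma)$ without lying in it.

In the following theorems, $D\ge2$ and $\lambda>1$ are fixed.

**Theorem 1.** *Let $\Omega=\mathbb R^D$.*

*(a) If (T) holds, then $Q_f(n,\lambda)=O(\log^{2D+1}n)$, with a constant depending only on $D,K,\lambda$.*

*(b) If (T) fails for every $K$, then $Q_f(n,\lambda)\ge(n-1)/(2\sqrt n)$.*

*(c) For $f(x)=\cosh x_1+\sum_{i\ge2}x_i^2$, condition (T) fails and $Q_f(n,\lambda)=O(\sqrt n\log^{2D-1}n)$.*

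**Theorem 2.** *If $f$ is decomposable and $\nabla f$ is onto, then $Q_f(n,\lambda)=O(n^{1-1/D})$, with a constant depending only on $D,\lambda$. If $f=\sum\varphi(x_i)$ and $d_\varphi$ violates (T) for every $K$, then $Q_f(n,\lambda)\ge(n-1)/(Dn^{1/D})$. In particular, the cost for the KL-divergence is $\Theta(n^{1-1/D})$.*

**Theorem 3.** *Let $f=-\sum\log x_i$ or $f=\sum e^{x_i}$. For every $n\ge2$ there are $n$ points and a query such that $B(q,\lambda\gamma)$ contains none of the points, yet the search visits all $2n-1$ nodes of every BB-tree on them.*

### 3.2 Several tests per node

A *plan of width $k$* is a rooted tree whose nodes $v$ own nonempty sets $X_v$. The root owns $X$, the leaves own single points, and the at most $k$ children of an interior node partition its set. Each node has a list of at most $k$ balls and open halfspaces, all containing $X_v$.

A query *stops* at $v$ if a listed set misses $B(q,\gamma)$ or a listed ball lies in $B(q,\lambda\gamma)$. It *reaches* $v$ if it stops at no proper ancestor of $v$.

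**Claim 1.** *Suppose that $\nabla f$ is onto. If each query reaches at most $N$ nodes of a plan of width $k$, then there is a BB-tree on which each query visits $O(kN)$ nodes.*

*Proof.* Consider a listed halfspace $\{\ell>0\}$ and fix $\mu\in\Omega$. For large $t$, the set $\{x\mid d(x,\mu)+1\le t\ell(x)\}$ is a ball that contains $X_v$ and lies in the halfspace. So we may assume that the lists contain only balls.

We recursively build a tree for a plan node $v$ and a nonempty $S\subset X_v$. For each listed ball in turn, create a node that stores this ball and splits off one point of $S$ as a leaf. When the list is exhausted, use at most $k-1$ nodes with arbitrary enclosing balls to distribute the remaining points among the children of $v$, and recurse on the nonempty parts. Whenever only one point remains, make it a leaf.

Each $v$ gives rise to $O(k)$ nodes. A query that stops at $v$ visits none of the nodes built for its proper descendants. $\square$

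## 4 The gap

In this section $\Omega=\mathbb R^D$, except in Claim 2, which holds on any domain. We prove parts (b) and (a) of Theorem 1.

### 4.1 When the relaxed triangle inequality fails

A query *separates* two points if one is in $B(q,\gamma)$ and the other is outside $B(q,\lambda\gamma)$.

**Claim 2.** *If $k$ queries together separate all pairs of points of $X$, then on every tree one of them visits at least $(n-1)/k$ nodes.*

*Proof.* Each of the $n-1$ interior nodes owns a pair of points. A query separating that pair can neither accept nor discard the node or any of its ancestors. $\square$

The proof does not use the shape of the bounding sets, so the resulting bounds hold for any binary partition tree. We now show that one large violation of (T) produces a grid whose points are separated by few queries.

*Proof of Theorem 1(b).* Let $m=\lceil\sqrt n\rceil$ and $\Lambda=3\lambda$. Choose $x,y,z$ with

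$$d(x,z)>(\Lambda^{2m}+1)\,r,\qquad r=d(x,y)+d(y,z)>0.$$

On the segment from $y$ to $x$ we have $d(\cdot,y)\le r$. The affine function $u=d(\cdot,z)-d(\cdot,y)$ takes every value in $[r,\Lambda^{2m}r]$ on this segment.

For $1\le i,j\le m$, start at a point of the segment where $u=\Lambda^{m+j}r$. Since $D\ge2$, some line through this point keeps $u$ constant. Along that line $d(\cdot,y)$ tends to infinity, so the line contains a point $p_{ij}$ with

$$d(p_{ij},y)=\Lambda^ir,\qquad d(p_{ij},z)=(\Lambda^i+\Lambda^{m+j})\,r\in[\Lambda^{m+j}r,\ 2\Lambda^{m+j}r].$$

The queries $(y,\Lambda^ir)$, $1\le i<m$, separate points with different first indices. The queries $(z,2\Lambda^{m+j}r)$, $1\le j<m$, separate points with different second indices. Apply Claim 2 to any $n$ of the points, with $k=2(m-1)<2\sqrt n$. $\square$

### 4.2 When it holds

Assume (T). Constants in this subsection depend only on $D,K,\lambda$, and the arguments also apply when $D=1$.

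**Claim 3.** *The gradient $\nabla f$ is onto, and there is a constant $A\ge2$ such that for all $y,v$,*

$$\max\{d(y,y+v),\ d(y-v,y),\ d(y+2v,y)\}\le A\,d(y+v,y).\tag{1}$$

*Proof.* Restrict $f$ to a line, and let $m(I)$ be the increase of its derivative across an interval $I$. If $I$ has endpoints $x,y$ and $H$ is the half containing $y$, then

$$\tfrac12|I|\,m(H)\le d(x,y)\le|I|\,m(I).\tag{2}$$

Let $J$ be an adjacent interval with endpoints $y,z$ and $|J|\le|I|/(2K)$. Then

$$|I|\,m(J)\le d(x,z)\le K|I|\,m(I)+K|J|\,m(J),$$

so $m(J)\le2K\,m(I)$. Repeating such extensions gives $m(I')=O(m(I))$ whenever $I\subset I'$ and $|I'|\le6|I|$. Applied to $[y,y+v/2]\subset[y-v,y+2v]$, this and (2) give (1).

For $h(t)=d(y+tv,y)$ we have $th'(t)-h(t)=d(y,y+tv)\ge h(t)/A$. Thus $h(t)/t^{1+1/A}$ is nondecreasing for $t>0$. So $f$ grows superlinearly, and $f-\langle w,\cdot\rangle$ has a minimizer for every $w$. $\square$

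Conversely, bounded asymmetry implies (T). It gives the same monotonicity of $h(t)/t^{1+1/A}$, and hence

$$(1-2^{-1/A})\,d(x,z)\le f(x)+f(z)-2f\big(\tfrac{x+z}2\big)\le d(x,y)+d(z,y).$$

**Claim 4.** *There is a constant $C$ such that the following hold for all $c$ and $r>0$.*

*(i) Some norm $\|v\|=\|Lv\|_\infty$, with $L$ an invertible matrix, satisfies $B(c,r)\subset\{\|x-c\|\le1\}$ and $\{\|x-c\|\le2\}\subset B(c,Cr)$.*

*(ii) For $a\ge1$, a subset of $B(c,ar)$ in which each pair has divergence greater than $r$ in at least one order has $O(a^D)$ points.*

*(iii) If $k\ge0$ is an integer and $d(x,y)\le A^{-k}r$, then $x=y+2^{-k}(z-y)$ for some $z\in B(y,r)$.*

*Proof.* (i) Choose $v_1,\dots,v_D\in B(c,r)-c$ with maximal absolute determinant, and let $L$ give coordinates in this basis. Cramer's rule gives the first inclusion. The set $\{\|x-c\|\le2\}$ lies in the convex hull of the points $c\pm2Dv_i$. These have divergence $O(r)$ to $c$ by (1), which gives the second.

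(ii) Put $K'=K(1+A)$. Any two points of $B(c,ar)$ have divergence at most $K'ar$. Shrinking $B(c,ar)$ towards one of its points $y$ by the factor $\theta=1/(K'^2a)$ therefore gives a subset of $B(c,ar)\cap B(y,r/K')$. If the copies for $y$ and $y'$ meet, then $d(y,y')$ and $d(y',y)$ are both at most $r$. So the copies for the given points are disjoint, and by volume there are at most $\theta^{-D}$ of them.

(iii) Apply the last bound in (1) $k$ times. $\square$

The tree repeatedly cuts out a region surrounded by a thin empty margin, as in the separators used for doubling metrics [14]. We take these regions to be parallelepipeds from one fixed family. We can then twice use the fact that $N$ affine functions on $\mathbb R^D$ have $O(N^D)$ sign patterns.

*Proof of Theorem 1(a).*

**Boxes.** For each $j\in\mathbb Z$, cover $X$ by balls $B(c,2^j)$, always choosing an uncovered data point as the next center. Call the set of centers $N_j$. By Claim 4(ii), a ball of radius $O(2^j)$ contains $O(1)$ points of $N_j$.

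For $c\in N_j$ take the norm of Claim 4(i) with $r=2^j$, and put $w=1/(n+1)$. Some interval $(t,t+w)\subset[1,2]$ contains no value $\|x-c\|$ with $x\in X$. Call $P=\{\|x-c\|\le t\}$ a *box of level $j$*. It satisfies

$$B(c,2^j)\subset P\subset B_P,\qquad\text{where }B_P=B(c,C2^j).$$

Write $\|x-c\|=\max_{i\le2D}\ell_i(x)$ with each $\ell_i$ affine, and define the halfspaces

$$I_i=\{\ell_i<t+w/3\},\qquad O_i=\{\ell_i>t+2w/3\}.$$

A data point in $P$ lies in every $I_i$, and a data point outside $P$ lies in some $O_i$.

**A balanced tree.** Given $S\subset X$ with $|S|\ge2$, let $j$ be least such that some box of level $j+1$ contains more than half of $S$. Such a $j$ exists, since boxes of very low level contain one data point and boxes of very high level contain all of $X$.

The data points in this box are covered by balls $B(c',2^j)$ with $c'\in N_j$. By (T) and (1), the centers needed lie in a ball of radius $O(2^j)$, so there are $O(1)$ of them. Hence some box $P$ of level $j$ contains a constant fraction of $S$. By minimality of $j$, it contains at most half.

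Split $S$ into an *inner* child $S\cap P$ and an *outer* child $S\setminus P$. Starting from $X$, this gives a binary tree $\mathcal T$ of depth $O(\log n)$.

**The plan.** Consider a node $v$ of $\mathcal T$ and a point $x$ that it owns. For each outer node on the path from the root to $v$, including $v$, record the least $i$ with $x\in O_i$ for the box that created that node. Group the points of $v$ into *pieces* by their records. A record is determined by the signs of $O(\log n)$ affine functions, so $v$ has $O(\log^Dn)$ pieces.

Each piece lies in one piece of the parent of $v$. Thus the pieces form a tree with at most $2D+1$ children per node. A piece of an inner node lists $B_P$ and all the $I_i$, where $P$ is the box that created the node. A piece of an outer node lists its last recorded $O_i$. This is a plan of width $2D+1$.

**Boxes that cause no branching.** Fix a query. Call a node of $\mathcal T$ *dead* if the query stops at all its pieces. Call a box $P$ of level $j$ *active* if

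$$B_P\cap B(q,\gamma)\ne\emptyset\qquad\text{and}\qquad\delta\gamma<2^j<n^b\gamma,$$

where $\delta$ is a small constant and $b$ a large one. The center of an active box has $d(c,q)=O(2^j)$. So there are $O(1)$ active boxes per level, and $O(\log n)$ in all.

We show that a split by an inactive box has a dead child. If $B_P$ misses $B(q,\gamma)$, the inner child is dead. Otherwise choose $y\in B_P\cap B(q,\gamma)$. There are two cases.

Suppose that $2^j\le\delta\gamma$. Fix $k$ with $2^{1-k}K\le\lambda-1$. If $\delta$ is small enough, every $x\in B_P$ has $d(x,y)\le A^{-k}\gamma$. By Claim 4(iii), $x=y+2^{-k}(z-y)$ with $d(z,y)\le\gamma$, and so $d(z,q)\le2K\gamma$. Convexity gives $d(x,q)\le\gamma+2^{1-k}K\gamma\le\lambda\gamma$. Thus $B_P\subset B(q,\lambda\gamma)$ and the inner child is dead.

Suppose that $2^j\ge n^b\gamma$. Then $B(q,2^j)\subset B(c,O(2^j))$. By convexity and Claim 4(i), this set has diameter $O(1)$ in the norm of $P$. By Claim 4(iii) with $k=\lfloor b\log_An\rfloor$, the diameter of $B(q,\gamma)$ is $O(2^{-k})$. This is less than $w/3$ if $b$ is large enough. So either $B(q,\gamma)$ misses every $O_i$ and the outer child is dead, or it meets some $O_i$, misses the corresponding $I_i$, and the inner child is dead.

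**Counting.** Delete the dead nodes and their descendants from $\mathcal T$. The remaining tree branches only at active boxes. Choose a data point from each of its leaves. Any two of these points are on different sides of an active box, so they have different sign patterns on the $O(\log n)$ facet hyperplanes of the active boxes. The remaining tree therefore has $O(\log^Dn)$ leaves and $O(\log^{D+1}n)$ nodes.

The query reaches only pieces of these nodes and of their children, which number $O(\log^{2D+1}n)$. Claims 1 and 3 finish the proof. $\square$

## 5 Decomposable divergences

We now turn to divergences on the slow side of the gap. The first step does not need decomposability.

### 5.1 A short list of enclosing balls

A ball containing a set $S$ may extend far beyond $S$ in directions to which the query is sensitive. The next claim supplies a short list, fixed in advance, that has suitable balls for every query. Its proof uses the classical maximal-determinant (Auerbach) basis, in a space of nonnegative functions.

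**Claim 5.** *Suppose that $\nabla f$ is onto. For every nonempty finite $S\subset\Omega$ and $0<\varepsilon<1$, there is a list of at most $2\lceil4(D+2)/\varepsilon\rceil^{D+2}$ balls containing $S$ with the following property. For any $q$, put*

$$M=\max_Sd(\cdot,q),\qquad m=\min_{\operatorname{conv}S}d(\cdot,q).$$

*Then $d(\cdot,q)\le(1+\varepsilon)M$ on some listed ball, and $d(\cdot,q)\ge m-\varepsilon M$ on some listed ball.*

*Proof.* For a single point, use the ball of radius zero. Otherwise let $G$ be the set of functions $g=\alpha f+\ell$, with $\alpha\ge0$ and $\ell$ affine, such that $g\ge0$ on $\Omega$ and $g\le1$ on $S$. This is a closed convex set in a space of dimension $D+2$.

A recession direction of $G$ is a function of the same form that is nonnegative on $\Omega$ and zero on $S$. Strict convexity forces $\alpha=0$, and a nonnegative affine function with an interior zero vanishes. Hence $G$ is compact.

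Choose a basis $g_1,\dots,g_N\in G$ of the span of $G$ with maximal absolute determinant. Then $N\le D+2$, and every member of $G$ has coordinates in $[-1,1]^N$. Put $h=\sum g_i$. It satisfies $h\le N$ on $\operatorname{conv}S$. Its coefficient of $f$ is positive, because $G$ contains the functions $d(\cdot,q)/M$.

Let $\eta=\varepsilon/(2N)$. Divide $[-1,1]^N$ into $\lceil2/\eta\rceil^N$ equal cubes, and pick a representative $g'\in G$ from each cube that meets $G$. Since the $g_i$ are nonnegative, each $g\in G$ has a representative with

$$|g-g'|\le\eta h\quad\text{on all of }\Omega.\tag{3}$$

For a representative $g'$, let $m'$ be its minimum on $\operatorname{conv}S$, and let $\ell'$ be its tangent affine function at a minimizer. Then $\ell'\le g'$ on $\Omega$ and $\ell'\ge m'$ on $S$. List the two sets

$$\{g'+\eta h\le1+\eta N\},\qquad\{\ell'-\eta h\ge m'-\eta N\}.$$

Both contain $S$, and both are balls because $\nabla f$ is onto.

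Apply (3) to $g=d(\cdot,q)/M$. On the first ball, $g\le1+\eta N$. On the second,

$$g\ge\ell'-\eta h\ge m'-\eta N\ge m/M-2\eta N.\qquad\square$$

**Claim 6.** *Let $f$ be decomposable with $\nabla f$ onto. There are $\varepsilon=\varepsilon(D,\lambda)>0$ and $\gamma_0=\gamma_0(f,X)>0$ as follows. For a query, put*

$$\gamma'=\max(\gamma,\gamma_0),\qquad\Pi=\{x\mid d_i(x_i,q_i)\le2\gamma'\text{ for all }i\}.$$

*Every nonempty $S\subset X$ has a list, of length bounded in terms of $D$ and $\lambda$, that stops the query in each of two cases: (i) the axis-parallel bounding box of $S$ misses $\Pi$; (ii) every $d_i(\cdot,q_i)$ varies by at most $\varepsilon\gamma'$ on that box.*

*Proof.* A single point lists its ball of radius zero, so assume $|S|\ge2$. Choose $\varepsilon<1$ with $\lambda\frac{1-\varepsilon}{1+\varepsilon}-D\varepsilon\ge1$. Choose $\gamma_0$ so that $3\gamma_0$ is smaller than every gap

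$$\tfrac12\big(f_i(s)+f_i(s')\big)-f_i\big(\tfrac{s+s'}2\big),\tag{4}$$

where $s\ne s'$ are $i$th coordinates of data points.

For (i), let $a$ be the least $i$th coordinate in $S$, and fix $u<a$ in the domain of $f_i$. For any $q_i$,

$$d_i(a,q_i)=d_i(a,u)+d_i(u,q_i)+(a-u)\big(f_i'(u)-f_i'(q_i)\big).$$

So if $q_i<a$ and $d_i(a,q_i)>2\gamma'$, then

$$0<f_i'(a)-f_i'(q_i)\le L\,d_i(a,q_i),\qquad L=\frac1{a-u}+\frac{f_i'(a)-f_i'(u)}{2\gamma_0}.$$

By convexity, $d_i(x_i,q_i)>\gamma'$ on the halfspace $\{x_i>a-1/(2L)\}$, which does not depend on the query. For each $i$, list this halfspace and its counterpart for the greatest coordinate. In case (i), one of these $2D$ halfspaces misses $B(q,\gamma)$.

Also list the balls of Claim 5. Suppose that (ii) holds and (i) does not. Then every $d_i(\cdot,q_i)$ is at most $3\gamma'$ on the box. The gap (4) is at most the average of $d_i(s,q_i)$ and $d_i(s',q_i)$, so $\gamma'>\gamma_0$. Hence $\gamma'=\gamma$ and $m\ge M-D\varepsilon\gamma$.

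If $(1+\varepsilon)M\le\lambda\gamma$, a listed ball lies in $B(q,\lambda\gamma)$. Otherwise $m-\varepsilon M\ge(1-\varepsilon)M-D\varepsilon\gamma>\gamma$, and a listed ball misses $B(q,\gamma)$. $\square$

### 5.2 The KL-divergence

*Proof of Theorem 2.* Build a KD-tree on $X$ by median splits, cycling through the coordinates and breaking ties arbitrarily. Give its nodes the lists of Claim 6.

The function $d_i(\cdot,q_i)$ is monotone on each side of $q_i$. So $O(1/\varepsilon)$ *cuts* divide the $i$th axis into intervals on which it either exceeds $2\gamma'$ throughout or varies by at most $\varepsilon\gamma'$. The query stops at every node that does not have points on both sides of some cut.

The remaining count is the standard one [15]. When a node is split in coordinate $i$, at most one child has points on both sides of a given cut of that axis. Thus a cut affects at most $2^{t-\lfloor t/D\rfloor}$ nodes of depth $t$, and $O(n^{1-1/D})$ nodes in all. Claim 1 gives the upper bound.

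For the lower bound, let $m=\lceil n^{1/D}\rceil$ and $\Lambda=2\lambda D$. Choose scalars $x,y,z$ with $d_\varphi(x,z)>\Lambda^mr$, where $r=d_\varphi(x,y)+d_\varphi(y,z)$. Between $y$ and $x$ there are $s_1,\dots,s_m$ with $d_\varphi(s_k,z)=\Lambda^kr$ and $d_\varphi(s_k,y)\le r$. Take $n$ points of $\{s_1,\dots,s_m\}^D$.

Let $q^i$ have $z$ in coordinate $i$ and $y$ elsewhere. A data point with $i$th coordinate $s_k$ has divergence to $q^i$ in $[\Lambda^kr,D\Lambda^kr]$. So the $D(m-1)$ queries $(q^i,D\Lambda^kr)$, $1\le k<m$, separate all pairs, and Claim 2 applies.

For $\varphi(s)=s\log s$, the derivative is onto. Condition (T) fails at $x=1$, $z=e^{-1/y}$ as $y\to0$, since $d_\varphi(x,z)\sim1/y$ while $r=O(\log(1/y))$. $\square$

For normalized histograms with $D\ge3$ bins, the same argument gives $\Theta(n^{1-1/(D-1)})$. For the upper bound, replace the KD-tree by Chan's partition tree [10] in the hyperplane $\sum x_i=1$. That tree has bounded degree and leaves of bounded size, and any hyperplane crosses $O(n^{1-1/(D-1)})$ of its cells. For the lower bound, take the first $D-1$ coordinates from $\{(3\lambda)^{-k}/D\mid1\le k\le\lceil n^{1/(D-1)}\rceil\}$. If $q_i\to0$ with the other coordinates of $q$ equal, then $d(x,q)/\log(1/q_i)\to x_i$. This supplies the separating queries for Claim 2.

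### 5.3 Sharpness of the gap

*Proof of Theorem 1(c).* For $\varphi=\cosh$, the ratio $d_\varphi(0,t)/d_\varphi(t,0)$ is unbounded, so (T) fails by Claim 3. The function $f$ is decomposable and $\nabla f$ is onto.

Sort $X$ by its first coordinate. Divide it into $O(\sqrt n)$ consecutive groups of size $O(\sqrt n)$, and place a binary tree above the groups. Project each group onto the last $D-1$ coordinates. On the distinct projections, build the tree of pieces from Section 4.2 for the squared Euclidean distance, using the norms $2^{-j/2}\|\cdot\|_\infty$. All its boxes and halfspaces are then axis-parallel. Below its leaves, split points with equal projections by arbitrary binary trees. Give every node the list of Claim 6.

Fix a query. The cuts of the first axis affect $O(1)$ groups, which cost $O(\sqrt n)$ in the resulting BB-tree. In any other group, either the query stops at the root of the group or $d_1(\cdot,q_1)$ varies by at most $\varepsilon\gamma'$.

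In the latter case, let $\Pi'$ be the projection of $\Pi$, a cube of side $2\sqrt{2\gamma'}$. Call a box active if it meets $\Pi'$ and $\delta\gamma'<2^j<n^b\gamma'$. The group again has $O(\log n)$ active boxes. A split by any other box has a dead child:

- If the box misses $\Pi'$, case (i) of Claim 6 applies to the inner pieces.
- If it meets $\Pi'$ and $2^j\le\delta\gamma'$, case (ii) applies to them, for small enough $\delta$.
- If $2^j\ge n^b\gamma'$, then $\Pi'$ has diameter below $w/3$ in the norm of the box, for large enough $b$. It misses some $I_i$ or all the $O_i$, so case (i) applies to all pieces of one child.

The query also stops at any node whose points have equal projections, by case (ii). The count in Section 4.2, in dimension $D-1$, now gives a cost of $O(\log^{2D-1}n)$ per group. $\square$

### 5.4 Itakura-Saito and reversed KL

For these two generators, each partial derivative has constant sign. As a result, every ball containing two data points extends in the same coordinate direction, and one query can meet all of them there.

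*Proof of Theorem 3.* Write $f=\sum\varphi(x_i)$. Let the data points be $(a,s_k,1,\dots,1)$ for $1\le k\le n$. Let $J>0$ be the least gap (4) among the $s_k$.

If $B(\mu,R)$ contains two data points, their midpoint $p$ has $d(p,\mu)\le R-J$. Let $\tilde p$ be $p$ with its first coordinate changed to $b$. Then

$$d(\tilde p,\mu)-d(p,\mu)=\varphi(b)-\varphi(a)-\varphi'(\mu_1)(b-a).$$

So $\tilde p\in B(\mu,R)$ provided that $b-a$ has the sign of $\varphi'$ and $\varphi(b)-\varphi(a)\le J$. It suffices to meet these conditions with a query such that $B(q,\gamma)$ contains every $\tilde p$ and $B(q,\lambda\gamma)$ contains no data point. No interior node can then be discarded or accepted.

For $\varphi=-\log$, take $s_k=(36\lambda^2)^k$, so that $J\ge\log(3\lambda)$. Take $a=1$ and $b=1/(3\lambda)$. For $q=(t,1,\dots,1)$ and fixed $x$, we have $t\,d(x,q)\to x_1$ as $t\to0$. Hence $\gamma=2b/t$ works for small $t$.

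For $\varphi=\exp$, take $s_k=k$, $b=\log J$ and $q=0$. Let $\gamma=\max d(\tilde p,0)$, which does not depend on $a$. Every data point has divergence at least $-a-1$ to $q$, so any sufficiently negative $a$ works. $\square$

## 6 Conclusion

Among divergences on $\mathbb R^D$ with $D\ge2$ fixed, BB-trees can answer approximate range queries in polylogarithmically many visits exactly when a relaxed triangle inequality holds. Beyond that class, the cost ranges from about $\sqrt n$ to a full traversal, and the two argument orders of the KL-divergence behave differently.

The upper bounds concern specially constructed trees, have constants that grow rapidly with $D$, and say nothing about trees built by $k$-means. They count exact tests, including tests on KL balls that reach the boundary of the domain, which the containment routine of [9] leaves aside. The lower bounds use coordinates or queries of extreme magnitude, so they are consistent with good performance on typical data. They also do not cover structures that store each point in several places, such as range trees.

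Two questions remain. One is the correct power of the logarithm in Theorem 1(a). The other is which exponents between $1/2$ and $1$ can occur, and in particular whether there is a second gap in the plane.
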